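# A Sharp Pixel-Level Limit for Augmentation-Aware Bounds in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains an encoder on augmented views and evaluates it on original images. Cui, Wen and Wang (2025) bound the downstream risk by pixel-level distances, which in their semantic label model grow with the product $L\sigma$ of the Lipschitz constant and the pixel noise. We determine how far this dependence can be improved. At high resolution, resizing a crop separates typical views from typical original images by at least $\kappa\sigma$, where $\kappa=\sqrt{13/9-\pi^2/8}\approx0.459$. This holds for every crop strength, and Gaussian noise attains it. In a two-class Gaussian model, the worst downstream risk of an InfoNCE-optimal encoder is exactly $\log(1+e^{-2\cos^2(\kappa L\sigma)})$ until $L\sigma$ reaches $\pi/(2\kappa)\approx3.42$. At that point the worst-case linear probing error jumps from $0$ to $1/2$. Color distortion cannot lower the constant below $0.379$. The proofs rest on a sharp nuclear-norm inequality for image resizing.

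## 1. Introduction

Contrastive learning obtains visual representations by matching random views of an image, most often produced by cropping, resizing and color distortion (Chen et al., 2020). Its theory asks when a small contrastive risk guarantees a small downstream risk.

One line of work compares the two risks directly (Arora et al., 2019; Bao et al., 2022). Another studies how the views of different images overlap (HaoChen et al., 2021; Zhang et al., 2025). Saunshi et al. (2022) showed that guarantees which ignore the encoder class can be vacuous.

Cui et al. (2025) take both the encoder and the type of augmentation into account. They bound the gap between the risks by a minimum same-class distance and a maximum same-image distance, and pass to pixel space through a Lipschitz assumption. In their semantic label model, they estimate the noise contribution to the first distance as $2\sigma$ under cropping, and as $\sigma$ after color distortion. These are upper bounds only. Since independent noise can be averaged away, one might hope that a better analysis would remove $\sigma$ at high resolution.

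We show that it cannot be removed, and we find its exact cost. Even a crop covering almost the whole image is resampled on a shifted grid, which blurs the noise. Training therefore almost never presents a sharp image to the encoder.

We make three contributions.

- We prove a lower bound for every distribution in the model. Once $L\sigma$ exceeds a constant, an encoder can behave on views like any given smoother encoder while being constant on original images.
- We prove a matching upper bound for Gaussian noise. For two classes this gives the exact worst-case downstream risk of InfoNCE minimizers.
- We prove that a generic resizing matrix has nuclear norm at most $\pi/4$ per pixel, asymptotically. The constant is sharp for both area averaging and bilinear interpolation.

Section 2 states the results, Section 3 compares them with earlier bounds, and Section 4 treats each augmentation in turn. Section 5 concludes. Related work and all proofs are in Appendices A and B.

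## 2. Theoretical Framework

### 2.1 Mathematical Formulations

**Notation.** Images lie in $\mathbb R^{3\times d\times d}$. For images and single channels we use $\langle x,x'\rangle=x^\top x'/d^2$ and $\|x\|=\|x\|_F/d$. The Euclidean norm of a representation is $|\cdot|$, and $\|\cdot\|_*$ is the nuclear norm. Limits are taken as $d\to\infty$ with the model parameters fixed. An encoder thus means a sequence $f=f_d$.

**Assumption 2.1 (Semantic Labels).** There are finitely many semantic labels $s$, with mean colors $\gamma_s\in\mathbb R^3$. A *layout* $\omega$ assigns a label to each point of the unit torus, and its discontinuity set has area zero. The class $c\in[C]$ and the layout have an arbitrary joint law, with each class having positive probability.

Each pixel takes the label at its center. Given $(c,\omega)$, all entries of the image $\bar x$ are independent. An entry with label $s$ in channel $i$ has a fixed sub-Gaussian law with mean $\gamma_s^{(i)}$ and variance $\sigma_i^2>0$.

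This is the model of Cui et al. (2025, Section 4.1), with a noise level common to all labels, as in their estimates. We put $\sigma^2=\sum_i\sigma_i^2$ and write $\bar x=M+Z$, where $M=\mathbb E[\bar x\mid\omega]$.

**Data augmentation.** Identify $x\in\mathbb R^d$ with the periodic step function equal to $x_i$ on $[i-1,i)+d\mathbb Z$. Let $(A_{\theta,\tau}x)_j$, for $j\in[d]$, be its average over a window centered at $\theta(j-\frac12)-d\tau$. A window of length $\theta$ gives *area averaging*, the rule of Cui et al. A window of length $1$ gives *bilinear interpolation*. All theorems hold for either rule.

An augmentation $a$ acts on channel $i$ by the matrix
$$\lambda_iT,\qquad T=A_{\theta,\tau}\otimes A_{\theta,\tau'}.$$
Its parameters are independent and uniform, with $\theta\in(0,\delta]$, $\tau,\tau'\in[0,1]$ and $\lambda_i\in[b_0,b_1]$. Here $0<\delta\le1$ and $0\le b_0\le b_1$. We call $b_0=b_1=1$ the *crop-only* case.

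**Contrastive and supervised risks.** Let $\mathcal F_L$ be the set of $L$-Lipschitz maps from image space to the unit sphere of $\mathbb R^m$. Such a map sends the segment $[x,x']$ to a curve of length at most $L\|x-x'\|$, so
$$\angle(f(x),f(x'))\le L\|x-x'\|.\tag{1}$$
Our product $L\sigma$ equals the product $c_L\sigma$ in the normalization of Cui et al.

Let $u=f(a(\bar x))$ and $u'=f(a'(\bar x))$, with $a,a'$ independent. Let $u_1,\dots,u_K$ represent views of $K\ge1$ independent images, whose classes are $c_1,\dots,c_K$. With $\mu_c=\mathbb E[f(\bar x)\mid c]$, define
$$\mathcal R^{\rm un}=\mathbb E\log\Big(1+\sum_k e^{u^\top(u_k-u')}\Big),\qquad
\mathcal R^{\rm sup}=\mathbb E\log\Big(1+\sum_{c'\ne c}e^{f(\bar x)^\top(\mu_{c'}-\mu_c)}\Big).$$
The intermediate risk $\bar{\mathcal R}^{\rm sup}$ is obtained by summing over $c'=c_1,\dots,c_K$ instead.

### 2.2 Optimal Pixel-Level Error Bound

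Define
$$\kappa=\sqrt{\frac{13}9-\frac{\pi^2}8}\approx0.459,\qquad
\kappa_{\rm col}=\sqrt{1-\frac{9\pi^4}{1024}}\approx0.379.$$
Let $\underline\kappa=\kappa$ in the crop-only case, and $\underline\kappa=\kappa_{\rm col}$ otherwise. Assumption 2.1 is in force throughout.

**Theorem 2.2 (Lower Bound).** *Let $g\in\mathcal F_{L_0}$ and $L_1>\pi/(2\underline\kappa\sigma)$. There is a $\sqrt{L_0^2+L_1^2}$-Lipschitz encoder $f$, with one more output coordinate, such that with probability tending to one*
$$f(a(\bar x))=(g(a(\bar x)),0),\qquad f(\bar x)=(0,\dots,0,1).$$
*In particular, $\mathcal R^{\rm un}(f)-\mathcal R^{\rm un}(g)\to0$ and $\mathcal R^{\rm sup}(f)\to\log C$.*

So $f$ is at chance, however well $g$ represents the views and however far apart the classes are. The matching upper bounds use the following setting.

**Assumption 2.3 (Gaussian Setting).** The pixel laws are Gaussian, $\delta=1$, $b_0\le1\le b_1$, and $2\le m=o(d^2)$.

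**Theorem 2.4 (Error Bound for Aligned Encoders).** *Under Assumption 2.3, let $f\in\mathcal F_L$ satisfy $\mathbb E|u-u'|^2\to0$, and put $r=\kappa L\sigma$. Then*
$$\angle\big(f(\bar x),f(a(\bar x))\big)\le r+o_P(1).$$
*Suppose also that, almost surely, two independent layouts of the same class have a label occupying a nonempty open set in each. Then*
$$\bar{\mathcal R}^{\rm sup}(f)\le\mathcal R^{\rm un}(f)+2r+r^2+o(1).$$

Neither distance term of Cui et al. appears here. For minimizers we can go further and compute the best possible bound.

Call $f\in\mathcal F_L$ *optimal* if $\mathcal R^{\rm un}(f)-\inf_{\mathcal F_L}\mathcal R^{\rm un}\to0$. The *palette* of a class is the convex hull of the colors $(\lambda_i\gamma_s^{(i)})_{i\le3}$, over its labels $s$ and all $\lambda\in[b_0,b_1]^3$. Put
$$\Phi(r)=\log\big(1+\exp(-2\cos^2(\min\{r,\pi/2\}))\big).$$

**Theorem 2.5 (Optimal Error Bound).** *Under Assumption 2.3, consider two equally likely classes $c=\pm1$, each with one arbitrary layout. Suppose their palettes are at Euclidean distance $\Delta>\pi/L$.*

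*(a) Every optimal encoder satisfies $\limsup\mathcal R^{\rm sup}\le\Phi(\kappa L\sigma)$. If $\kappa L\sigma<\pi/2$, it admits a linear probe with error tending to $0$.*

*(b) Some optimal encoder satisfies $\mathcal R^{\rm sup}\to\Phi(\underline\kappa L\sigma)$. If $\underline\kappa L\sigma>\pi/2$, every probe on it has error tending to $1/2$.*

*In the crop-only case, the worst-case risk is therefore exactly $\Phi(\kappa L\sigma)$.*

The palette condition makes it possible to send the views of the two classes to antipodal points. Call an encoder *ideal* if it does so, that is, if $u-c\,e\to0$ in probability for some unit vector $e=e_d$. The proof also gives (a) and (b) for arbitrary random layouts, with "ideal" in place of "optimal".

### 2.3 Error Analysis

Both constants come from the following inequality. Note that $\theta$ is irrational with probability one.

**Theorem 2.6 (Resizing Inequality).** *Fix an irrational $\theta\in(0,1)$ and any $\tau$, and let $A=A_{\theta,\tau}$. Then $\|A\|_F^2/d$ tends to $1-\theta/3$ for area averaging and to $2/3$ for bilinear interpolation. For both rules,*
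$$\frac\pi4-\zeta(\theta)\le\liminf_{d\to\infty}\frac{\|A\|_*}d\le\limsup_{d\to\infty}\frac{\|A\|_*}d\le\frac\pi4,$$
*where $\zeta(\theta)\to0$ as $\theta\to1$.*

The identity matrix has $\|I\|_*/d=1$, so the loss persists for arbitrarily mild crops. The usual Cauchy–Schwarz bound only gives $\sqrt{2/3}>\pi/4$ near $\theta=1$. Our proof splits $A$ into stretches over which the sub-pixel phase makes one turn, and bounds the eigenvalues on each stretch by induction.

In two dimensions, resized unit noise thus has energy at least $4/9$. Its inner product with unresized noise is at most $\pi^2/16$, however the two are coupled. With brightness factor $\lambda$, their squared distance is at least
$$q(\lambda)=1-\frac{\pi^2}8\lambda+\frac49\lambda^2,\qquad q(1)=\kappa^2,\qquad\min_\lambda q(\lambda)=\kappa_{\rm col}^2.\tag{2}$$
The next theorem makes this precise, uniformly over typical layouts and crops.

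**Theorem 2.7 (Resizing Gap).** *(a) There are sets $\mathcal O_d,\mathcal V_d$ with $\mathbb P(\bar x\in\mathcal O_d)\to1$, $\mathbb P(a(\bar x)\in\mathcal V_d)\to1$, and*
$$\liminf\operatorname{dist}(\mathcal O_d,\mathcal V_d)\ge\underline\kappa\sigma.$$
*(b) Under Assumption 2.3, let $H=H_d$ be a real $1$-Lipschitz function, possibly depending on $(c,\omega)$. If $H(a(\bar x))\to0$ in probability, then $H(\bar x)\le\kappa\sigma+o_P(1)$.*

## 3. Discussions on the Error Bound

For Lipschitz encoders, Theorem 2.7 of Cui et al. (2025) gives the penalty $L(D_{\min}+5D_{\max})$, where $D_{\min}$ and $D_{\max}$ are their two pixel-level distances. With Gaussian pixels, $D_{\max}$ diverges, since a tiny crop can isolate the most extreme pixel. Their estimate $2L\sigma$ for the first term alone exceeds the two-class chance level $\log2$ once $L\sigma>0.35$. Theorem 2.5 gives a guarantee up to $L\sigma\approx3.42$. It also shows that no bound based on the data law, $L$ and the limiting contrastive risk can do better.

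Their Theorem 4.2 additionally assumes centered representations, $\mathbb E_af(a(\bar x))=f(\bar x)$. For unit vectors this forces $f(a(\bar x))=f(\bar x)$ almost surely, so it excludes our examples by hypothesis. Our results measure how much of it training can enforce. In the crop-only model below the threshold, an optimal encoder can violate it by the angle $\kappa L\sigma$, and by no more.

The closest lower bound is that of Saunshi et al. (2022). It concerns unrestricted encoders and works by shuffling the identities of images, which does not preserve a Lipschitz constant. We obtain an exact threshold within the Lipschitz class. They also note that training may leave the representation of unaugmented inputs undetermined, and they evaluate on view averages. Theorem 2.5 gives the price of omitting that averaging.

Our results are asymptotic and worst-case, and do not say which minimizer gradient descent selects. The alignment hypothesis of Theorem 2.4 is most meaningful for label-preserving augmentations, because it merges classes that share a label. Theorem 2.2 has no such restriction.

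## 4. Impacts of Data Augmentations

### 4.1 Impacts of Random Crop

No crop strength brings the crop-only gap below $\kappa\sigma$. For area averaging, the proof of Theorem 2.7(a) permits $(1-\delta/3)^2$ in place of $4/9$, giving a gap of at least
$$\sigma\sqrt{1-\pi^2/8+(1-\delta/3)^2}.$$
For Gaussian noise, every $\delta<1$ therefore has a strictly larger gap than $\delta=1$.

### 4.2 Impacts of Color Distortion

Brightening can restore the energy of blurred noise, but not its spectrum. By (2), it multiplies the constant by no less than $\kappa_{\rm col}/\kappa\approx0.826$. In Theorem 2.5, all optimal encoders succeed when $L\sigma<3.42$, and some fail when $L\sigma>4.15$, for every admissible color range. The halving of the minimum-distance estimate in Cui et al. thus has no counterpart in the optimal bound.

### 4.3 Impacts of the Resizing Rule

Under nearest-neighbor resizing, each row of $A$ is a standard basis vector. Hence $\|A\|_F^2=d$ and $\|A\|_*\ge\operatorname{rank}A\ge\theta d-1$. With these two estimates, the proofs of Theorems 2.7(b) and 2.4 give the same conclusions with $\kappa=0$. Changing the resizing rule can therefore remove a cost that no crop or color strength removes.

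## 5. Conclusion

Pixel noise is unavoidable in Lipschitz bounds for contrastive learning with random resized crops. Its optimal contribution is the distance between sharp and resized noise. We computed this distance and derived from it the exact worst-case risk and the threshold for linear probing.

## A. Related Works

**Theory of contrastive learning.** Huang et al. (2023) derive upper bounds from alignment and Lipschitz continuity, treating crops as a finite family of transformations. Torralba and Weiss (2026) compute optimal representations of stationary images under cyclic crops, jitter and blur. Class collapse of minimizers with conditionally independent positives is known (Awasthi et al., 2022), and we reprove the easy two-class case.

**Resizing and distribution shift.** Touvron et al. (2019) describe a train–test mismatch in object size caused by cropping. Chen, Dobriban and Lee (2020) measure approximate invariance by a Wasserstein distance. Image forensics has long used the traces of interpolation (Popescu and Farid, 2005), including its effect on eigenvalues (Vázquez-Padín et al., 2017).

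**Techniques.** Bounding transport cost through covariances, with equality for Gaussians, goes back to Olkin and Pukelsheim (1982) and Gelbrich (1990). Lemma B.1 adapts the factorization method of Infeld and Hull (1951). For an integer period and aligned grids, its eigenvalues are the classical ones of the discrete Chebyshev polynomials. The additional step here is a contraction that gives an inequality for arbitrary periods and offsets.

## B. Proofs

### B.1 Proof of the Resizing Inequality

Fix $\beta\in(0,1]$ and put $t_i=\beta+i-1$. For $\nu>0$, let $n$ be the number of indices $i\ge1$ with $t_i<\nu$. Define a symmetric matrix $\Lambda_\nu$, indexed by $0,\dots,n$, through
$$x^\top\Lambda_\nu x=\sum_{i=1}^n t_i(\nu-t_i)(x_i-x_{i-1})^2.$$
Write $Q=\nu(\nu+1)$, and let $\ell_k(\cdot)$ denote the $k$-th largest eigenvalue.

**Lemma B.1.** *We have $0\preceq\Lambda_\nu\preceq QI$. For every integer $1\le k<\nu$,*
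$$\ell_k(\Lambda_\nu)\ge(\nu-k)(\nu-k+1).$$

*Proof.* Let $B^0$ have rows $0,\dots,n+1$ and columns $0,\dots,n$, with nonzero entries
$$B^0_{i,i}=\nu+1-t_{i+1},\qquad B^0_{i+1,i}=t_{i+1}.$$
Every column sums to $\nu+1$. The row sums $\rho_j$ equal $\nu$, except that $\rho_0=\nu+1-t_1\ge\nu$ and $\rho_{n+1}=t_{n+1}\ge\nu$. Hence $S=\operatorname{diag}(\sqrt{\nu/\rho_j})$ is a contraction. Put $B=SB^0$.

Apply the identity
$$(\alpha x+\alpha'x')^2=(\alpha+\alpha')(\alpha x^2+\alpha'x'^2)-\alpha\alpha'(x-x')^2$$
to the rows of $B$ and to the columns of $B^0$. This gives
$$B^\top B=QI-\Lambda_\nu,\qquad B^0B^{0\top}=(\nu+1)\operatorname{diag}(\rho_j)-\Lambda_{\nu+1}.\tag{3}$$
The first identity proves $\Lambda_\nu\preceq QI$. The second gives $BB^\top=QI-S\Lambda_{\nu+1}S$.

The spectrum of $BB^\top$ is that of $B^\top B$ with one extra zero. So the spectrum of $S\Lambda_{\nu+1}S$ is that of $\Lambda_\nu$ with an extra top eigenvalue $Q$. It is also the spectrum of $\Lambda_{\nu+1}^{1/2}S^2\Lambda_{\nu+1}^{1/2}\preceq\Lambda_{\nu+1}$. Therefore, for all $\nu>0$,
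$$\ell_1(\Lambda_{\nu+1})\ge\nu(\nu+1),\qquad\ell_{k+1}(\Lambda_{\nu+1})\ge\ell_k(\Lambda_\nu).$$
Iterating gives $\ell_k(\Lambda_\nu)\ge\ell_1(\Lambda_{\nu-k+1})\ge(\nu-k)(\nu-k+1)$. ∎

**Lemma B.2.** *Let $\nu>1$ be a non-integer and $\psi(\ell)=\sqrt Q-\sqrt{Q-\ell}$. Then*
$$\operatorname{tr}\psi(\Lambda_\nu)\ge\nu\sqrt Q-\frac\pi4Q.$$

*Proof.* Put $p=\lfloor\nu\rfloor$ and $s(t)=\sqrt{t(2\nu+1-t)}$, so that $s(\nu)=\sqrt Q$. Since $Q-(\nu-k)(\nu-k+1)=s(k)^2$, Lemma B.1 gives
$$\operatorname{tr}\psi(\Lambda_\nu)\ge\nu\sqrt Q-\Sigma,\qquad\Sigma=\sum_{k=1}^ps(k)+(\nu-p)s(\nu).$$
On $[0,\nu+\frac12]$, the graph of $s$ is an increasing, concave quarter circle. Bound it below by $\sqrt t\,s(1)$ on $[0,1]$, by its chords between $1,2,\dots,p,\nu$, and by $s(\nu)$ afterwards. Integrating gives
$$\frac\pi4Q+\frac\pi{16}=\int_0^{\nu+1/2}s(t)\,dt\ge\Sigma+\frac{s(1)}6+\frac{1-(\nu-p)}2\big(s(\nu)-s(p)\big).$$
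The last term is nonnegative, and $s(1)/6>\sqrt2/6>\pi/16$. Hence $\Sigma\le\pi Q/4$. ∎

*Proof of Theorem 2.6.* Terms $O(1)$ may depend on $\theta$. For large $d$, the crop reads $N=\theta d+O(1)$ distinct, cyclically consecutive source pixels. We discard the other columns of $A$. We use Weyl's theorem that averages of a continuous function along an irrational rotation converge to its integral, uniformly in the starting point.

**Area averaging: reduction to a path.** Measured in output pixels, source boundaries are $h=1/\theta>1$ apart. Let $\phi_i$ be the fractional part of the boundary between source pixels $i$ and $i+1$, so that $\phi_{i+1}=\phi_i+h\bmod1$. Define a symmetric matrix $W$ by
$$x^\top Wx=\sum_i\phi_i(1-\phi_i)(x_{i+1}-x_i)^2.$$
Each output cell contains at most one boundary. The $i$-th summand is the variance of the step function on the cell containing the $i$-th boundary. Thus
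$$A^\top A+D=hI-W,$$
where $0\preceq D\preceq hI$ is diagonal and supported on the two end pixels. Adding $D$ amounts to appending two bounded rows to $A$. Since $\operatorname{tr}W=N/3+o(d)$, we obtain
$$\|A\|_F^2=(1-\theta/3)d+o(d),\qquad\|A\|_*=\operatorname{tr}(hI-W)^{1/2}+O(1).\tag{4}$$

**Area averaging: upper bound.** For $\theta<1/2$, the bound $\|A\|_*\le\sqrt N\|A\|_F\le d/\sqrt2+o(d)$ suffices.

Otherwise write $h=1+1/\nu$, with $\nu>1$ irrational. The numbers $\nu\phi_i$ increase by $1$ until they wrap around. This splits the edges into $N/\nu+O(1)$ runs. All but at most three runs contribute to $\nu^2W$ a matrix $\Lambda_\nu$, each with its own $\beta$. The exceptions are the first run, the last run, and a run containing the phase zero.

Conjugation by $\operatorname{diag}((-1)^i)$ makes the matrix of every run entrywise nonnegative. So for $k\ge1$, $\operatorname{tr}(\nu^2W)^k$ is at least the sum of the corresponding traces over runs. All spectra lie in $[0,Q]$, because $\nu^2h=Q$. There $\psi$ is a convergent power series with nonnegative coefficients and no constant term. Lemma B.2 now gives
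$$\operatorname{tr}\psi(\nu^2W)\ge\frac N\nu\Big(\nu\sqrt Q-\frac\pi4Q\Big)-O(1).$$
Consequently,
$$\operatorname{tr}(hI-W)^{1/2}=\frac{N\sqrt Q-\operatorname{tr}\psi(\nu^2W)}\nu\le\frac\pi4Nh+O(1)=\frac\pi4d+O(1).$$

**Area averaging: lower bound.** The edge weights of $W$ are at most $1/4$, so $0\preceq W\preceq I$. Consecutive weights differ by at most $h-1$. Away from the ends, $(W^k)_{ii}$ is a fixed polynomial in the nearby weights. It equals $\binom{2k}kw^k$ when they all equal $w$. Hence
$$\frac{\operatorname{tr}W^k}N=\binom{2k}k\int_0^1\phi^k(1-\phi)^k\,d\phi+O_k(h-1)+o(1),$$
where the constant in $O_k$ depends only on $k$. The main term equals $1/(2k+1)=\int_0^1t^{2k}\,dt$.

Approximate $\sqrt{1-\ell}$ uniformly on $[0,1]$ by polynomials. As $\theta\to1$, we get
$$\liminf_{d\to\infty}\frac{\operatorname{tr}(I-W)^{1/2}}N\longrightarrow\int_0^1\sqrt{1-t^2}\,dt=\frac\pi4.$$
Together with (4) and $h>1$, this proves the lower bound.

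**Bilinear interpolation.** Corresponding rows of the two rules differ by at most $2(1-\theta)$ in $\ell_1$. The nuclear norms therefore differ by at most $2(1-\theta)d$, and the lower bound carries over.

Row $j$ has two adjacent entries $(\phi_j,1-\phi_j)$, where now $\phi_{j+1}=\phi_j+1/\nu\bmod1$ and $\nu=1/(1-\theta)$. The pair of columns advances by one except when the phase wraps. Weyl's theorem gives $\|A\|_F^2=2d/3+o(d)$. If $\nu<12$, then
$$\limsup\|A\|_*^2/d^2\le2\theta/3<11/18<\pi^2/16.$$

Let $\nu>12$, and split the rows into runs as before. With at most three exceptions, the matrix $A_{\rm run}$ of a run is $\nu^{-1}$ times rows $1,\dots,n$ of a matrix $B$ from Lemma B.1.

Let $B'$ be $B$ with its first and last rows and columns removed. The nuclear norm dominates the sum of the nuclear norms of diagonal blocks, and $B_{0,0},B_{n+1,n}\ge\nu$. So $\|B'\|_*\le\|B\|_*-2\nu$. The two entries of $\nu A_{\rm run}$ outside $B'$ are $t_1\le1$ and $\nu-t_n\le1$. By (3) and Lemma B.2,
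$$\nu\|A_{\rm run}\|_*\le\|B\|_*-2\nu+2\le\frac\pi4Q+(n+1-\nu)\sqrt Q-2\nu+2.$$
There are $d/\nu+O(1)$ runs, and their values of $n-\nu$ sum to $O(1)$. The triangle inequality and $\sqrt Q\le\nu+\frac12$ give
$$\|A\|_*\le\frac d{\nu^2}\Big[\frac\pi4\nu^2-\Big(1-\frac\pi4\Big)\nu+\frac52\Big]+O(1)\le\frac\pi4d+O(1),$$
since $12(1-\pi/4)>5/2$. ∎

### B.2 Proof of the Resizing Gap

The matrix $A$ is nonnegative, with row sums $1$ and column sums at most $2/\theta$. Hence $\|T\|_{\rm op}\le2/\theta$ and $\|T\|_F\le d$. Both $\|\cdot\|_F$ and $\|\cdot\|_*$ multiply under tensor products. Write $G_T=(TT^\top)^{1/2}$, so that $\operatorname{tr}G_T=\operatorname{tr}G_{T^\top}=\|T\|_*$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $z$ has independent, centered, unit-variance entries with uniformly bounded sub-Gaussian norms, then
$$\mathbb P\big(|z^\top Gz-\operatorname{tr}G|>t\big)\le2\exp\big(-c_0\min\{t^2/\|G\|_F^2,\ t/\|G\|_{\rm op}\}\big),\tag{5}$$
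where $c_0>0$ depends only on that bound.

*Proof of Theorem 2.7(a).* Split each axis into $\lfloor\sqrt d\rfloor$ nearly equal intervals. Let $\Pi$ be the orthogonal projection that averages each channel over the resulting blocks.

Call $(c,\omega,Z,a)$ *$\varepsilon$-typical* if $\theta\ge1/d$ and the following hold for each normalized channel $z=Z^{(i)}/\sigma_i$.

1. Each of $\|(I-\Pi)M\|$, $\|(I-\Pi)a(M)\|$, $\|\Pi Z\|$ and $\|\Pi a(Z)\|$ is at most $\varepsilon$.
2. We have $\|z\|^2\ge1-\varepsilon$, $\|Tz\|^2\ge\frac49-\varepsilon$ and $\|T\|_*/d^2\le\frac{\pi^2}{16}+\varepsilon$.
3. For every crop matrix $T'$ of scale at least $1/d$, and $G\in\{G_{T'},G_{T'^\top}\}$, we have $|\langle z,Gz\rangle-\operatorname{tr}G/d^2|\le\varepsilon$.

For fixed $\varepsilon$, these conditions hold with probability tending to one. To see this, condition on $(c,\omega,a)$.

For condition 1, $M$ and $a(M)$ are bounded. They are constant on every block whose source region avoids an $O(d^{-1/2})$-neighborhood of the discontinuity set. That set is closed and null, so the remaining blocks have vanishing total area. Also, $\Pi$ has rank at most $d$ per channel. Thus $\mathbb E\|\Pi Z\|^2\le\sigma^2/d$ and $\mathbb E\|\Pi a(Z)\|^2\le4b_1^2\sigma^2/(\theta^2d)$.

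Condition 2 follows from Theorem 2.6 and (5).

For condition 3, the entries of $A_{\theta,\tau}$ are $O(d^2)$-Lipschitz in $(\theta,\tau)$ on $\theta\ge1/d$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/2}$. So the matrices $G$ have a $1/d$-net in operator norm of size $d^{O(1)}$. Since $\|G\|_{\rm op}\le\|G\|_F\le d$, (5) bounds the probability of an error $\varepsilon/2$ at each net point by $e^{-\Omega(d)}$. A union bound applies, and passing from the net to all $G$ costs at most $(\|z\|^2+1)/d=o_P(1)$.

Now let $\varepsilon=\varepsilon_d\to0$ slowly enough that the probability still tends to one. Let $\mathcal O_d$ and $\mathcal V_d$ be the closures of the sets of images and views of typical tuples.

Take $M+Z$ from one typical tuple and $a'(M'+Z')$ from any other, possibly the same one. Applying $I-\Pi$ and using condition 1 gives
$$\|M+Z-a'(M'+Z')\|\ge\|Z-a'(Z')\|-4\varepsilon.$$
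The singular value decomposition, Cauchy–Schwarz, and conditions 2 and 3 give
$$\langle z,T'z'\rangle\le\langle z,G_{T'}z\rangle^{1/2}\langle z',G_{T'^\top}z'\rangle^{1/2}\le\frac{\pi^2}{16}+2\varepsilon.$$
By condition 2 and (2), therefore,
$$\|Z-a'(Z')\|^2\ge\sum_i\sigma_i^2q(\lambda_i')-O(\varepsilon)\ge\underline\kappa^2\sigma^2-O(\varepsilon).\qquad∎$$

*Proof of Theorem 2.7(b).* Given $a$, write $T=G_TU$ with $U$ orthogonal. Set $Z'=U^\top Z$ in each channel. Given $(c,\omega,a)$, the array $Z'$ has the same Gaussian law as $Z$. Channel $i$ of $Z-a(Z')$ is $(I-\lambda_iG_T)Z^{(i)}$. By (5),
$$\|Z-a(Z')\|^2=\sum_i\sigma_i^2\Big(1-2\lambda_i\frac{\|T\|_*}{d^2}+\lambda_i^2\frac{\|T\|_F^2}{d^2}\Big)+o_P(1).\tag{6}$$

Fix $\varepsilon>0$. Let $E_\eta$ be the event that $\theta>1-\eta$ is irrational, $\tau,\tau'<\eta$, and all $|\lambda_i-1|\le\eta$. It has positive probability, independent of $d$. For small $\eta$ and $a\in E_\eta$, Theorem 2.6 bounds the upper limit of the sum in (6) by $(\kappa\sigma+\varepsilon)^2$.

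Such a crop moves points by at most $2\eta$ in each coordinate. Thus $\limsup\|M-a(M)\|^2$ is at most a constant times the sum of $\eta^2$ and the area of the $4\eta$-neighborhood of the discontinuity set. After decreasing $\eta$, this is at most $\varepsilon^2$ outside a set of layouts of probability $\varepsilon$.

Draw $a$ conditionally on $E_\eta$. Conditioning on a fixed event of positive probability preserves convergence in probability, so $H(a(M+Z'))\to0$. Moreover,
$$H(M+Z)\le H(a(M+Z'))+\|M-a(M)\|+\|Z-a(Z')\|.$$
Hence $\limsup\mathbb P(H(\bar x)>\kappa\sigma+4\varepsilon)\le\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows. ∎

### B.3 Proof of the Lower Bound

*Proof of Theorem 2.2.* Put
$$\chi(x)=\min\{\pi/2,\ L_1\operatorname{dist}(x,\mathcal V_d)\},\qquad f=(g\cos\chi,\ \sin\chi).$$
Using primes for values at $x'$, we have
$$|f-f'|^2=2-2\cos(\chi-\chi')+\cos\chi\cos\chi'\,|g-g'|^2\le(L_1^2+L_0^2)\|x-x'\|^2.$$
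On $\mathcal V_d$ we have $\chi=0$. By Theorem 2.7(a), $\chi=\pi/2$ on $\mathcal O_d$ for large $d$. The statements about risks follow because the losses are bounded and all class means converge to the last basis vector. ∎

### B.4 Proof of the Error Bound for Aligned Encoders

The Gaussian Poincaré inequality says that a real Lipschitz function of a standard Gaussian vector has variance at most its squared Lipschitz constant. Apply it to each output coordinate. For an independent copy $\tilde Z$ of $Z$, uniformly over $f\in\mathcal F_L$,
$$\mathbb E|f(a(M+Z))-f(a(M+\tilde Z))|^2\le\mathbb E\min\Big\{4,\frac{8mL^2b_1^2\sigma^2}{\theta^2d^2}\Big\}\to0.\tag{7}$$

*Proof of Theorem 2.4.* Put $\tilde u=f(a'(M+\tilde Z))$. Given $(c,\omega)$, the vectors $u,\tilde u$ are independent and identically distributed. Alignment and (7) give $\mathbb E|u-\tilde u|^2\to0$.

Let $w=w(c,\omega)$ be a unit vector minimizing $V=\mathbb E[|u-w|^2\mid c,\omega]$. Then $\mathbb EV\le\mathbb E|u-\tilde u|^2\to0$. By (1), Theorem 2.7(b) applies to $H=\angle(f(\cdot),w)/L$. This proves the first claim.

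Now take two independent layouts of one class, and equal squares in them carrying a common label. Crops inside the middle third of the first square have positive probability $p$, which depends on the layouts but not on $d$. For large $d$, translation by a whole number of pixels carries these crops into the second square. It preserves both the probability of the crops and the law of the resulting views.

The two view laws thus have a common part of mass $p$, and so $p|w-w'|^2\le2V+2V'$. It follows that $w-w'\to0$ in probability, and by boundedness in $L^2$. Hence there are unit vectors $w_c$ such that
$$u-w_c=o_P(1),\qquad|f(\bar x)-w_c|\le r+o_P(1),\qquad|\mu_c-w_c|\le r+o(1).$$

The exponents in $\mathcal R^{\rm un}$ are therefore $w_c^\top w_{c_k}-1+o_P(1)$. Those in $\bar{\mathcal R}^{\rm sup}$ exceed them by at most
$$2r+\big(1-f(\bar x)^\top\mu_c\big)+o_P(1).$$
Raising all exponents by a nonnegative amount raises the loss by at most that amount. Finally,
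$$\mathbb E\big(1-f(\bar x)^\top\mu_c\big)=\mathbb E|f(\bar x)-\mu_c|^2\le\mathbb E|f(\bar x)-w_c|^2\le r^2+o(1).\qquad∎$$

### B.5 Proof of the Optimal Error Bound

Put $\varphi(s)=\log(1+e^{-2s})$. This function is decreasing, with $\varphi'(s)=\tanh s-1$ and $\varphi''\le1$. For two balanced classes,
$$\mathcal R^{\rm sup}=\mathbb E\varphi(Y^\top\mathbb EY),\qquad Y=c\,f(\bar x).$$

**Lemma B.3.** *Every random unit vector $Y$ satisfies $\mathbb E\varphi(Y^\top\mathbb EY)\le\log2$. If $Y^\top e\ge t\ge0$ almost surely for a unit vector $e$, the bound improves to $\varphi(t^2)$.*

*Proof.* Taylor's formula at $0$ gives the upper bound $\log2-|\mathbb EY|^2+\frac12|\mathbb EY|^2$, which proves the first claim.

For the second, write $\mathbb EY=\alpha e+v$ with $v\perp e$ and $\alpha\ge t$. Then
$$Y^\top\mathbb EY\ge t^2+Y^\top v,\qquad\mathbb E[Y^\top v]=|v|^2,\qquad(Y^\top v)^2\le(1-t^2)|v|^2.$$
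Taylor's formula at $t^2$ and $\tanh t^2\le t^2$ give
$$\mathbb E\varphi(Y^\top\mathbb EY)\le\varphi(t^2)-|v|^2\Big(1-\tanh t^2-\frac{1-t^2}2\Big)\le\varphi(t^2).\qquad∎$$

*Proof of Theorem 2.5.* We first treat ideal encoders, allowing random layouts. We then show that ideal and optimal encoders coincide.

**Construction.** Define $\mathcal O_d^\pm,\mathcal V_d^\pm$ as in Appendix B.2, using only typical tuples of the given class. Every pixel of $M$ or $a(M)$ lies in the palette of its class. Applying $\Pi$ and condition 1 shows that sets with opposite signs are at distance at least $\Delta-4\varepsilon_d$. This exceeds $\pi/L$ for large $d$.

Put
$$r_d=\min\{\underline\kappa L\sigma,\ \pi/2,\ L\operatorname{dist}(\mathcal O_d,\mathcal V_d)\}.$$
By Theorem 2.7(a), $r_d\to\min\{\underline\kappa L\sigma,\pi/2\}$. Give $\chi$ the values $0$, $r_d$, $\pi-r_d$, $\pi$ on $\mathcal V_d^+$, $\mathcal O_d^+$, $\mathcal O_d^-$, $\mathcal V_d^-$ respectively.

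The function $\chi$ is $L$-Lipschitz on the union of these sets. It extends to all images with the same constant by McShane's formula $\inf_{x'}\{\chi(x')+L\|x-x'\|\}$. The encoder
$$f=(\cos\chi,\sin\chi,0,\dots,0)$$
then belongs to $\mathcal F_L$ and is ideal.

With probability tending to one, $f(\bar x)=(c\cos r_d,\sin r_d,0,\dots,0)$. Hence $Y^\top\mathbb EY=\cos^2r_d+o_P(1)$, and $\mathcal R^{\rm sup}\to\Phi(\underline\kappa L\sigma)$. If $\underline\kappa L\sigma>\pi/2$, then $r_d=\pi/2$ for large $d$, and typical images of both classes map to one point. This proves (b) for ideal encoders.

**Upper bound.** Let $f\in\mathcal F_L$ be ideal, with axis $e$. Theorem 2.7(b), applied to $H=\angle(f(\cdot),c\,e)/L$, gives $\angle(Y,e)\le\kappa L\sigma+o_P(1)$.

If $\kappa L\sigma\ge\pi/2$, use the first part of Lemma B.3. Otherwise fix $0<t<\cos(\kappa L\sigma)$. Then $\mathbb P(Y^\top e<t)\to0$, so the linear probe $e$ has vanishing error. Replacing $Y$ by $e$ on this exceptional event changes the risk by $o(1)$. Lemma B.3 gives $\limsup\mathcal R^{\rm sup}\le\varphi(t^2)$. Letting $t\uparrow\cos(\kappa L\sigma)$ proves (a) for ideal encoders.

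**Optimal encoders are exactly the ideal ones.** Suppose each class has one layout. By (7), replacing $u'$ by $\tilde u$ changes $\mathcal R^{\rm un}$ by $o(1)$, uniformly over $\mathcal F_L$. After this replacement, the anchor and the positive are independent given the class.

Let $J\sim\mathrm{Bin}(K,\frac12)$ count the negatives from the other class. It is independent of $(c,u)$. Apply Jensen's inequality first to the positive and the negatives, and then to $c\,u$. This gives
$$\mathcal R^{\rm un}\ge F\big(|\mathbb E[c\,u]|^2\big)-o(1),\qquad F(s)=\mathbb E\log\big(1+K-J+Je^{-2s}\big).$$
The function $F$ is continuous and strictly decreasing on $[0,1]$. Ideal encoders exist by the construction, and they satisfy $\mathcal R^{\rm un}\to F(1)$. They are therefore optimal. Conversely, an optimal encoder must satisfy $|\mathbb E[c\,u]|\to1$. Since $c\,u$ is a unit vector, it is ideal. ∎
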